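# A Short Proof of the Delay Asymptotics for Continuous-Time Change Detection Against a Covert Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramtin, Nain and Towsley determined the optimal average detection delay (ADD) for a change in the drift of a Brownian motion when the post-change drift $\mu(\gamma)$ vanishes as the false alarm parameter $\gamma$ grows. Their result has three regimes, governed by the limit of $\gamma\mu(\gamma)^2$. Their proof solves for the CuSum threshold with the Lambert function, and then expands and differentiates that function. We prove the full result in a few lines by leaving the threshold unsolved. The three regimes come from the behavior of $e^u-1-u$ at infinity, at a finite point, and at the origin. The Lambert function enters only through its definition, to put one constant in its original form.

## I. Introduction

In quickest change detection (QCD), an observer seeks a small ADD while keeping the average time to false alarm (AT2FA) at least $\gamma$. For a change in the drift of a Brownian motion, Beibel [2] and Shiryaev [11] proved that the Cumulative Sum (CuSum) procedure is optimal in the sense of Lorden [5]; see also [6], [7]. With a fixed drift, the optimal ADD is of order $\log\gamma$.

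An adversary who knows $\gamma$ can lengthen the delay by choosing a small drift. Such an adversary is called covert if the ADD is of order $\gamma$. The notion comes from covert communication [1] and was studied for sequential detectors in [4].

Ramtin, Nain and Towsley [8, Proposition 3.1] obtained the exact asymptotics of the ADD in the Brownian model. They express the optimal threshold through the Lambert function, select the right branch, and check that the resulting root is positive. They then use an asymptotic expansion of that branch in one regime and its derivative in another. Their later discrete-time result [9, Proposition 3.3] also goes through the Lambert function. We know of no other proof of the three-regime statement.

In this paper, we use the threshold as the variable, which makes all of these steps unnecessary. We start from the same classical CuSum formulas as [8] and use none of the results proved there. The symmetric way of writing these formulas is standard [12, (2.7)–(2.8)]. Expanding in the threshold is also an old device. It is the usual route to the fixed-drift asymptotics, and it goes back, for a different delay criterion, to the early work of Shiryaev [10]. Our observation is that this device, together with one substitution, gives the whole result of [8].

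Section II recalls the model and the classical formulas. Section III contains the proof, some consequences, and a numerical illustration. Section IV concludes.

## II. Review of the continuous-time CuSum procedure

Let $\{B_s,s\ge0\}$ be a standard Brownian motion and let $\mu>0$. The detector observes
$$Z_s=B_s+\mu\,(s-t)^+,\qquad s\ge 0,$$
where the change time $t\in[0,\infty]$ is unknown and deterministic. Write $\mathbb E_t$ for the corresponding expectation and $\{\mathcal F_s\}$ for the filtration generated by $Z$. The optimal worst-case ADD is
$$n(\gamma)=\inf_{T:\ \mathbb E_\infty[T]\ge\gamma}\ \sup_{0\le t<\infty}\ \operatorname{ess\,sup}\ \mathbb E_t\big[(T-t)^+\mid\mathcal F_t\big],$$
where $T$ ranges over the stopping times of $\{\mathcal F_s\}$. With $U_s=\mu Z_s-\frac12\mu^2s$, the CuSum rule with threshold $h$ is
$$T_h=\inf\Big\{s\ge0:\ U_s-\min_{0\le r\le s}U_r\ge h\Big\}.$$

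Define
$$g(u)=e^u-1-u,\qquad u\in\mathbb R.$$
We have $g(0)=0$, $g'(u)>0$ for $u>0$, and $g(u)\to\infty$ as $u\to\infty$. Hence $g$ maps $[0,\infty)$ increasingly onto itself, with a continuous inverse.

We quote one classical result ([2], [11]; see [7, Section 6.4] or [12, (2.7)–(2.8)]), which is also the starting point of [8].

*For any fixed $\mu>0$ and $\gamma>0$, let $h>0$ be the unique solution of the first equation below. Then $T_h$ is optimal, and its AT2FA and worst-case ADD are, respectively,*
$$\gamma=\frac{2}{\mu^2}\,g(h),\qquad n(\gamma)=\frac{2}{\mu^2}\,g(-h).\tag{1}$$

## III. Conditions for covertness

From now on, $\mu=\mu(\gamma)$ is any positive function of $\gamma$. The assumption $\mu(\gamma)\to0$ made in [8] is not needed.

For $-e^{-1}\le z<0$, the lower branch $W_{-1}(z)$ of the Lambert function is defined as the unique $w\le-1$ with $we^w=z$ [3]. As in [8], let
$$G(x)=e^{1+x+W_{-1}(-e^{-1-x})}-W_{-1}(-e^{-1-x})-x-2,\qquad x\ge0.\tag{2}$$

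**Proposition 3.1 (Asymptotics of the optimal delay [8]).** *As $\gamma\to\infty$,*
$$
n(\gamma)\sim
\begin{cases}
\dfrac{2}{\mu(\gamma)^2}\log\big(\gamma\mu(\gamma)^2\big), & \text{if } \gamma\mu(\gamma)^2\to\infty,\\[3mm]
\dfrac{2}{\theta}\,G\Big(\dfrac{\theta}{2}\Big)\,\gamma, & \text{if } \gamma\mu(\gamma)^2\to\theta\in(0,\infty),\\[3mm]
\gamma, & \text{if } \gamma\mu(\gamma)^2\to0.
\end{cases}
$$

The following identity serves only to name the constant in the second case. It is checked by one substitution in the appendix.

**Lemma 3.1 (Parametric form of $G$).** *For every $u\ge0$, $G(g(u))=g(-u)$.*

*Proof of Proposition 3.1:* Let $h=h(\gamma)$ be the threshold in (1), so that
$$\gamma\mu^2=2g(h),\qquad \frac{n(\gamma)}{\gamma}=\frac{g(-h)}{g(h)}.\tag{3}$$
Since $g$ is an increasing homeomorphism of $[0,\infty)$, the limit of $\gamma\mu^2$ determines the limit of $h$.

If $\gamma\mu^2\to\infty$, then $h\to\infty$. Both $g(-h)=h-1+e^{-h}$ and $\log(\gamma\mu^2)=h+\log\big(2-2(1+h)e^{-h}\big)$ equal $h+O(1)$. Hence
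$$n(\gamma)=\frac{2}{\mu^2}\,g(-h)\sim\frac{2}{\mu^2}\log(\gamma\mu^2).$$

If $\gamma\mu^2\to\theta\in(0,\infty)$, then $h\to a$, where $a>0$ satisfies $g(a)=\theta/2$. By (3) and Lemma 3.1,
$$\frac{n(\gamma)}{\gamma}\to\frac{g(-a)}{g(a)}=\frac2\theta\,G\Big(\frac\theta2\Big).$$

If $\gamma\mu^2\to0$, then $h\to0$. Taylor's formula gives $g(\pm h)\sim h^2/2$, so $n(\gamma)/\gamma\to1$ by (3). ∎

The rest of this section is not needed for the proof.

**Remark 3.1 (Why the threshold is the better variable).** Put $x=\gamma\mu^2/2$. The appendix shows that $W_{-1}(-e^{-1-x})=-e^h$. For large $x$, two terms of (2) are therefore of order $x$, and the logarithm appears only after they cancel. At $x=0$, formula (2) evaluates $W_{-1}$ at its branch point, where it is not differentiable. Both complications are created by solving for $h$, and neither occurs in (3).

**Remark 3.2 (A bound for all parameters).** Let $L(u)=\log(1+g(u))=\log(e^u-u)$. For $u\ge0$,
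$$\frac{d}{du}\,g(-u)=1-e^{-u}=(1-ue^{-u})\,L'(u),$$
where $L'(u)\ge0$ and $0\le ue^{-u}\le e^{-1}$. Integrate over $[0,h]$ and divide by $x=g(h)=\gamma\mu^2/2$. This gives, for all $\gamma,\mu>0$,
$$(1-e^{-1})\,\frac{\log(1+x)}{x}\ \le\ \frac{n(\gamma)}{\gamma}\ \le\ \frac{\log(1+x)}{x}.\tag{4}$$
The function $\log(1+x)/x$ decreases from $1$ to $0$ on $(0,\infty)$. So the covertness condition $n(\gamma)=\Theta(\gamma)$ holds if and only if $\mu(\gamma)=O(1/\sqrt\gamma)$, whether or not $\gamma\mu(\gamma)^2$ converges.

### A. Numerical results

Equation (3) traces the delay curve without any root finding. Table I lists a few points, along with the upper bound in (4).

| $h$ | $0.01$ | $0.1$ | $1$ | $5$ | $10$ |
|---|---|---|---|---|---|
| $\gamma\mu^2$ | $1.00\times10^{-4}$ | $0.0103$ | $1.44$ | $285$ | $4.40\times10^{4}$ |
| $n(\gamma)/\gamma$ | $0.993$ | $0.936$ | $0.512$ | $0.0281$ | $4.09\times10^{-4}$ |
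| $\log(1+x)/x$ | $1.000$ | $0.997$ | $0.754$ | $0.0349$ | $4.54\times10^{-4}$ |

*Table I: The normalized delay and its upper bound, parametrized by the threshold.*

The same parametrization applies to the damage $D(\gamma)=\mu(\gamma)n(\gamma)$, which [8] analyzes for power-law drifts. By (3),
$$\frac{D(\gamma)}{\sqrt{2\gamma}}=\frac{g(-h)}{\sqrt{g(h)}}.$$
The right-hand side is positive and continuous for $h\in(0,\infty)$, and it tends to $0$ at both ends. Thus $D(\gamma)=O(\sqrt\gamma)$ for every drift function. Moreover, $D(\gamma)=\Theta(\sqrt\gamma)$ exactly when $h$ stays bounded away from $0$ and $\infty$, that is, when $\mu(\gamma)=\Theta(1/\sqrt\gamma)$.

## IV. Conclusion

The three delay regimes of [8] correspond to a CuSum threshold that diverges, converges to a positive limit, or vanishes. In each case, the delay can be read directly from the classical formulas. The same viewpoint gives a uniform two-sided bound on the delay, and it characterizes covertness and damage of maximal order for arbitrary drift functions.

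## Appendix

*Proof of Lemma 3.1:* Put $x=g(u)$ and $w=-e^u$, so that $1+x+w=-u$. Then $w\le-1$ and $we^w=-e^{u+w}=-e^{-1-x}$, which means that $w=W_{-1}(-e^{-1-x})$. Definition (2) now reads $G(x)=g(1+x+w)=g(-u)$. ∎

## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, pp. 1921–1930, 2013.

[2] M. Beibel, "A note on Ritov's Bayes approach to the minimax property of the CUSUM procedure," *Ann. Statist.*, vol. 24, pp. 1804–1812, 1996.

[3] R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey, and D. E. Knuth, "On the Lambert W function," *Adv. Comput. Math.*, vol. 5, pp. 329–359, 1996.

[4] K.-W. Huang, H.-M. Wang, and H. V. Poor, "On covert communication against sequential change-point detection," *IEEE Trans. Inf. Theory*, vol. 67, no. 11, pp. 7285–7303, 2021.

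[5] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, no. 6, pp. 1897–1908, 1971.

[6] G. V. Moustakides, "Optimality of the CUSUM procedure in continuous time," *Ann. Statist.*, vol. 32, no. 1, pp. 302–315, 2004.

[7] H. V. Poor and O. Hadjiliadis, *Quickest Detection*. Cambridge University Press, 2009.

[8] A. R. Ramtin, P. Nain, and D. Towsley, "Quickest change detection in continuous-time in presence of a covert adversary," arXiv:2509.17778, 2025.

[9] A. R. Ramtin, P. Nain, and D. Towsley, "Quickest change detection in discrete-time in presence of a covert adversary," arXiv:2601.20022, 2026.

[10] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, no. 1, pp. 22–46, 1963.

[11] A. N. Shiryaev, "Minimax optimality of the method of cumulative sums (cusum) in the case of continuous time," *Russian Math. Surveys*, vol. 51, no. 4, pp. 750–751, 1996.

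[12] H. Zhang, N. Rodosthenous, and O. Hadjiliadis, "Robustness of the $N$-CUSUM stopping rule in a Wiener disorder problem," *Ann. Appl. Probab.*, vol. 25, no. 6, pp. 3405–3433, 2015.
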